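# The complexity of the likelihood in the insertion sort model for rank data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The insertion sort rank (ISR) model defines the probability of a full ranking of $m$ objects as an average over $m!$ latent presentation orders. The question whether this sum can be evaluated efficiently is answered. For a fixed rational probability $\pi$ of good paired comparison, exact evaluation is shown to be #P-hard unless $\pi$ equals $0$, $\frac12$ or $1$. The proof moves the fixed parameter by means of an identity at roots of unity, and then recovers a polynomial from congruences by lattice reduction. It also shows that the convolution of two Mallows distributions is #P-hard to evaluate. In contrast, for fixed $\pi$ the ISR likelihood is approximated deterministically, with relative error $\delta$, in $m\exp(O(\sqrt{\ln(m/\delta)}))$ operations. Finally, the harmonic mean estimator originally proposed for this task is shown to overestimate the likelihood by a factor $m!^{1-o(1)}$, even with exponentially many draws.

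*Key words and phrases.* Full rank data, insertion sort algorithm, latent presentation order, #P-hardness, Mallows model, deterministic approximation.

## 1 Introduction

Models for rank data are fitted, tested and compared through their likelihood. For the Mallows Φ model and the Plackett–Luce model, the probability of a full ranking is an explicit product. The situation is different for the ISR model of Biernacki and Jacques [3].

In this model a judge receives $m$ objects in an order $y$, which is uniform on the set $\mathscr P_m$ of permutations and is not observed. Each new object starts at the left of the current list. It is compared with the listed objects in turn, until the judge decides that it precedes one of them or the list is exhausted. Each comparison independently agrees with a reference ordering $\mu$ with probability $\pi$. The final ordering $x$ has probability

$$\mathrm p(x;\mu,\pi)=\frac1{m!}\sum_{y\in\mathscr P_m}\mathrm p(x|y;\mu,\pi).\tag{1.1}$$

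This sum is the computational bottleneck of the model. It is enumerated in [3] for $m\le7$ and replaced by simulation beyond that size. The later extension to clustering [13] also relies on simulation. It is natural to ask whether the difficulty is real, or whether a product formula or a fast recursion has been overlooked. We know of no earlier hardness result or polynomial-time approximation scheme for (1.1).

Two groups of works are related to this question. The first concerns hardness. Counting the linear extensions of a partial order is #P-complete [6], even in dimension two [9], and other counting problems on orderings are treated in [1]. Likewise, the Mallows probability of a set of pairwise preferences is hard to compute [15]. In these problems the input forbids some orderings, and the reductions exploit this. In (1.1) with $0<\pi<1$, the input is one full ranking, every term is positive, and the parameter is fixed. On the optimization side, minimizing the total Kendall distance to three given rankings is NP-hard, while the case of two rankings is trivial [16, 18]. We will see that the corresponding weighted summation problem is already hard for two.

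The second group concerns approximation. Gheissari, Lee and Vigoda [10] study laws on $\mathscr P_m$ that are products of uniformly biased pair weights. They prove that displacements are $O(\ln m)$ and that the adjacent transposition chain mixes in $\Theta(m^2)$ steps. Dynamic programming on windows of logarithmic width is used for noisy sorting in [5]. The law of $y$ given $x$ is not a product of pair weights, and such windows lead to a polynomial cost whose degree depends on $\pi$. We obtain an almost linear cost from a much smaller family of states.

Section 2 rewrites (1.1) in a convenient form. Section 3 gives the main result, which classifies the complexity of exact evaluation for all rational $\pi$. Approximation is considered in Section 4, and remaining questions in Section 5. The longer proofs and the lemmas are gathered in the appendices.

## 2 The ISR likelihood as a sum over arrival times

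### 2.1 Passing pairs and stopping pairs

Put $\rho=1-\pi$ and $\sigma=\mu^{-1}\circ x$, so that $\sigma_i$ is the reference rank of the object in position $i$ of $x$. From now on an object is named by its position in $x$. Let $t_i$ be the step at which object $i$ is presented. The map $y\mapsto t$ is a bijection of $\mathscr P_m$.

Insertion never changes the relative order of the objects already listed. Hence $t$ determines which pairs $i<j$ have been compared:

- *Passing pairs.* If $t_i<t_j$, then $j$ has passed $i$. The set of these pairs is denoted by $\mathscr I(t)$.
- *Stopping pairs.* If $j$ is the smallest index above $i$ with $t_j<t_i$, then $i$ has stopped in front of $j$.

Let $\mathscr C(t)$ be the set of all passing and stopping pairs. Given two numbers $a,b$ and a pair $i<j$, set $w_{ij}=a$ if $\sigma_i<\sigma_j$ and $w_{ij}=b$ otherwise. With $(a,b)=(\pi,\rho)$, formula (2.1) of [3] reads

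$$\mathrm p(x|y;\mu,\pi)=\omega(t):=\prod_{(i,j)\in\mathscr C(t)}w_{ij},\qquad m!\,\mathrm p(x;\mu,\pi)=Z_\sigma:=\sum_t\omega(t).$$

We also need the polynomial obtained by omitting the stopping pairs:

$$F_\sigma(a,b)=\sum_t\ \prod_{(i,j)\in\mathscr I(t)}w_{ij}.$$

Table 1 illustrates these notations.

Table 1: The six terms for $\mu=(1,2,3)$ and $x=(3,1,2)$. Here $Z_\sigma=2\pi\rho+4\pi\rho^2$.

| $t$ | passing pairs | stopping pairs | $\omega(t)$ | term of $F_\sigma$ |
|---|---|---|---|---|
| (3,2,1) | none | 12, 23 | $\pi\rho$ | $1$ |
| (3,1,2) | 23 | 12 | $\pi\rho$ | $a$ |
| (2,3,1) | 12 | 13, 23 | $\pi\rho^2$ | $b$ |
| (1,3,2) | 12, 13 | 23 | $\pi\rho^2$ | $b^2$ |
| (2,1,3) | 13, 23 | 12 | $\pi\rho^2$ | $ab$ |
| (1,2,3) | 12, 13, 23 | none | $\pi\rho^2$ | $ab^2$ |

### 2.2 A recursion over subsets

When $j$ is inserted in a list whose set of objects is $S$, it contributes the factor

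$$\varphi(S,j)=w_{jj^+}\prod_{i\in S,\ i<j}w_{ij},\qquad j^+=\min\{i\in S:i>j\},$$

where $w_{jj^+}$ is omitted if $j^+$ does not exist. Therefore $Z_\sigma=V(\{1,\dots,m\})$, where

$$V(\emptyset)=1,\qquad V(S)=\sum_{j\in S}V(S\setminus\{j\})\,\varphi(S\setminus\{j\},j).\tag{2.1}$$

This recursion is of the classical Held–Karp type [11] and costs $O(m^22^m)$ operations.

## 3 Exact evaluation of the likelihood

Hardness is understood under deterministic polynomial-time Turing reductions. The parameters are constants and are not part of the input.

**Proposition 1.** *(Dichotomy.) Let $\pi\in[0,1]$ be rational. The function $(x,\mu)\mapsto\mathrm p(x;\mu,\pi)$ is computable in polynomial time if $\pi\in\{0,\frac12,1\}$, and it is #P-hard otherwise.*

This is deduced from a statement about $F_\sigma$. Positive numbers $a,b$ are *multiplicatively independent* if $a^rb^s=1$ with $r,s\in\mathbb Z$ implies $r=s=0$.

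**Proposition 2.** *For all multiplicatively independent positive rationals $a,b$, the function $\sigma\mapsto F_\sigma(a,b)$ is #P-hard.*

Both proofs are given in Appendix B. They rely on four steps.

- *Removing the stopping pairs.* The value $F_\sigma(\pi,\rho)$ is a linear combination of polynomially many ISR probabilities. See Lemma 1.
- *Moving the parameter.* If $a$ is a root of unity of prime order $k$, inserting blocks of $k-1$ objects in $\sigma$ replaces $(a,b)$ by $(ab^{k-1},b^k)$. See Lemma 2.
- *Recovering a polynomial.* A rational $a$ is such a root of unity modulo the numerator of $1+a+\dots+a^{k-1}$. Each $k$ thus gives one value of a polynomial, but modulo a different integer each time, so ordinary interpolation is not available. These congruences nevertheless determine the polynomial efficiently. See Lemma 4.
- *Isolating the linear extensions.* Once this polynomial is known, Lemma 2 can be used again at a complex root of unity. This separates the terms that count the linear extensions of a two-dimensional order.

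Proposition 2 also applies to the simplest hierarchical Mallows model. Let $K$ denote the Kendall distance.

**Corollary 1.** *Fix multiplicatively independent rationals $q_1,q_2\in(0,1)$. Draw $\tau$ with probability proportional to $q_1^{K(\mu,\tau)}$, then $x$ with probability proportional to $q_2^{K(\tau,x)}$. The marginal probability of $x$ is #P-hard to compute.*

*Proof.* The two normalizing constants are explicit products. Take $\mu$ equal to the identity. Let $\sigma_i$ and $m+1-t_i$ be the ranks of object $i$ in $x$ and in $\tau$. Comparing the contributions of each pair gives

$$\sum_\tau q_1^{K(\mu,\tau)}q_2^{K(\tau,x)}=q_2^{K(\mu,x)}F_\sigma(q_1q_2,q_1/q_2).$$

The numbers $q_1q_2$ and $q_1/q_2$ are multiplicatively independent. □

## 4 Approximate evaluation of the likelihood

In this section $m\ge2$ and $0<\pi<1$. We set $\theta=\max(\pi,\rho)$ and $\gamma=-\ln\theta$.

### 4.1 Using a truncated recursion

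Whatever $x$ and $\mu$ are, the presentation order given $x$ is likely to be close to the reverse of $x$. Thus only a few sets $S$ matter in (2.1). Call $S$ *$L$-admissible* if

$$|S\cap\{1,\dots,c\}|\cdot|\{c+1,\dots,m\}\setminus S|\le L\qquad\text{for }1\le c<m.$$

Let $\hat Z$ be the result of (2.1) when $V(S)$ is set to $0$ for all other sets.

**Proposition 3.** *Let $0<\delta<1$ and $L=\lceil16\gamma^{-2}+4\gamma^{-1}\ln(m^2/\delta)\rceil$. For all $x$ and $\mu$,*

$$(1-\delta)\,\mathrm p(x;\mu,\pi)\le\hat Z/m!\le\mathrm p(x;\mu,\pi).$$

*The number of arithmetic and elementary operations needed to compute $\hat Z$ is*

$$O\big(mL^2e^{12\sqrt L}\big)\le m\exp\Big(O\big(\gamma^{-1}+\sqrt{\gamma^{-1}\ln(m/\delta)}\big)\Big),$$

*with absolute implied constants. Afterwards, $O(mL^2)$ operations suffice for each draw from a law within total variation distance $\delta$ of $\mathrm p(y|x;\mu,\pi)$.*

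The proof is in Appendix B. For fixed $\pi$ and $\delta=m^{-O(1)}$, the cost is $m^{1+o(1)}$.

**Remarks**

- The last assertion provides a replacement, with guaranteed accuracy, for the Gibbs step of the SEM algorithm in [3].
- For rational $\pi$ with denominator $v$, the number $v^{m(m-1)/2}Z_\sigma$ is an integer of size $e^{O(m^2)}$. If $\pi\ne\frac12$, a running time polynomial in $m$ and $\ln(1/\delta)$ would therefore put #P in polynomial time, by Proposition 1.
- With the stopping pairs omitted, the same proof applies to arbitrary weights $w_{ij}\in[0,\theta]$. It gives an almost linear sampler, and a deterministic almost linear approximation of the normalizing constant, for the laws studied in [10].

### 4.2 Using the harmonic mean

In [3, Section 3.3] the likelihood is estimated from draws $y^1,\dots,y^N$ of $\mathrm p(y|x;\mu,\pi)$ by

$$\hat{\mathrm p}=\Big(\frac1N\sum_{r=1}^N\frac1{\mathrm p(x|y^r;\mu,\pi)}\Big)^{-1}.$$

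Harmonic mean estimators are known to be unstable [17]. Here the error can be quantified, even for exact draws.

**Proposition 4.** *Fix $\pi\in(0,1)$ and $\alpha,\beta\ge0$ with $\alpha+\beta<1$. If $N\le m!^{\alpha}$, then $\hat{\mathrm p}>m!^{\beta}\,\mathrm p(x;\mu,\pi)$ with probability tending to $1$ as $m\to\infty$, uniformly in $x$ and $\mu$.*

*Proof.* Choose $s\in(0,1)$ with $\alpha<s(1-\beta)$, and put $\varepsilon=m!^{\beta-1}$. If the inequality fails, some draw has $\omega(t)\le\varepsilon Z_\sigma$. For one draw, this event has probability at most $\varepsilon^s\sum_t(\omega(t)/Z_\sigma)^{1-s}$.

The term $t=(m,\dots,1)$ shows that $Z_\sigma\ge(1-\theta)^m$. Moreover $\omega(t)\le\theta^{|\mathscr I(t)|}$, and for $0<q<1$ we have $\sum_tq^{|\mathscr I(t)|}=\prod_{j\le m}\frac{1-q^j}{1-q}\le(1-q)^{-m}$. The failure probability is thus at most

$$m!^{\alpha-s(1-\beta)}\big[(1-\theta)(1-\theta^{1-s})\big]^{-m},$$

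which tends to $0$. □

## 5 Discussion

Unless #P can be computed in polynomial time, the ISR likelihood has no efficiently computable exact formula at any nontrivial rational value of $\pi$. It can nevertheless be approximated, and the latent order can be simulated, in almost linear time.

The constants in Proposition 3 are large, and no numerical experiment is reported here. For moderate sizes the exact recursion (2.1) is preferable. The election data of [3] have $m=14$, for which it involves $14\cdot2^{13}=114{,}688$ transitions per ranking, instead of about $4\cdot10^{10}$ presentation orders. Proposition 4 is asymptotic and proves nothing about that data set. It does suggest recomputing its likelihood in this way before comparing it with that of another model.

Two questions remain open. Corollary 1 does not cover multiplicatively dependent parameters such as $q_1=q_2$, a situation that never arises for ISR with rational $\pi\notin\{0,\frac12,1\}$. Also, for $\delta=m^{-O(1)}$, Proposition 3 is polynomial as long as $\gamma^{-1}=O(\ln m)$. We do not know whether a polynomial approximation scheme exists uniformly as $\pi\to1$.

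## A. Notations and known results used in the proofs

We write $[k]_a=1+a+\dots+a^{k-1}$ and $[k]_a!=[1]_a\cdots[k]_a$. The Gaussian binomial coefficient is $\binom kj_a$, and $\operatorname{inv}\sigma$ is the number of inversions of $\sigma$.

For $\sigma\in\mathscr P_n$ and a prime $k$, define

$$\sigma^{[k]}=(H_0,\sigma_1,H_1,\dots,\sigma_n,H_n).$$

Each block $H_v$ has $k-1$ entries. The blocks are filled from left to right with $n+1,n+2,\dots,n+(n+1)(k-1)$.

When $a,b$ are fixed multiplicatively independent positive rationals, $Q$ denotes the product of their numerators and denominators in lowest terms. With $a=u/v$ in lowest terms, put

$$M_k=v^{k-1}[k]_a=u^{k-1}+u^{k-2}v+\dots+v^{k-1}.$$

Since $a\ne1$, we have $M_k\ge2^{k-1}$. Congruences modulo $M_k$ are taken in the ring $\mathbb Z[1/Q]$.

The following results are used without proof.

**(R1)** Given $\sigma\in\mathscr P_n$, it is #P-hard to count the linear extensions of the order defined by $i\prec j$ when $i<j$ and $\sigma_i<\sigma_j$ [9, Theorems 1.3 and 1.4, Lemma 3.1].

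**(R2)** Given a solvable system of linear congruences in $r$ integer unknowns, one can compute in polynomial time a solution and a basis of the lattice of homogeneous solutions [14]. One can then compute in polynomial time a solution whose Euclidean norm is at most $2^{r/2}$ times the smallest possible [2].

**(R3)** The interval $(P,2P]$ contains at least a positive constant times $P/\ln P$ primes (Chebyshev). A nontrivial real linear combination of $T$ functions $k\mapsto\xi^k$, with distinct $\xi>0$, has at most $T-1$ real zeros (Descartes' rule).

**(R4)** If $XY=aYX$ in an algebra, then $(X+Y)^r=\sum_j\binom rj_aY^jX^{r-j}$. If $a$ is a primitive $k$th root of unity, then $\binom kj_a=0$ for $0<j<k$, and $\binom{k-1}j_a=(-1)^ja^{-j(j+1)/2}$.

## B. Proofs of Propositions 1 to 3

*Proof of Proposition 1.* For $\pi=1$, $0$ and $\frac12$, the law is respectively the point mass at $\mu$, the point mass at the reverse of $\mu$, and the uniform law [3, Proposition 3].

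Otherwise, $\pi$ and $\rho$ have the same denominator in lowest terms. If $\pi^r\rho^s=1$, any prime factor of this denominator shows that $r+s=0$. Then $(\pi/\rho)^r=1$, so $r=s=0$. Thus $\pi$ and $\rho$ are multiplicatively independent, and the result follows from Lemma 1 and Proposition 2. □

*Proof of Proposition 2.* Assume an oracle for $\tau\mapsto F_\tau(a,b)$ and put $z=a/b\ne1$. Let $\sigma\in\mathscr P_n$ and $d=n(n-1)/2$.

*First step: computing the polynomial $F_\sigma(zY,Y)$.* Set

$$G(Y)=Q^d(1-Y)^nF_\sigma(zY,Y).$$

Since $Qz$ is an integer not exceeding $Q^2$, the polynomial $G$ has integer coefficients. They are bounded in absolute value by $2^B$, where $B=\lceil\log_2(2^nn!\,Q^{2d})\rceil$. The degree of $G$ is at most $D=n+d$.

For a prime $k>Q$, Lemma 3 shows that $Q$ and $[k-1]_a!$ are invertible modulo $M_k$. As $(1-b)[k]_b=1-b^k$ and $zb^k=ab^{k-1}$, Lemma 2 gives

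$$G(b^k)\equiv Q^d(1-b)^n\,([k-1]_a!)^{-n-1}\,F_{\sigma^{[k]}}(a,b)\pmod{M_k}.\tag{B.1}$$

One oracle call provides the right-hand side. We view (B.1) as a linear congruence in the $D+1$ coefficients of $G$.

Let $P$ be given by Lemma 4 for the degree $D$ and the bound $2^{B+2D+2}$. Collect (B.1) for all primes $k\in(P,2P]$. Since $P$ is polynomial in $n$, this system has polynomial size. By (R2) we find a solution $G_1$ whose coefficient vector satisfies $\|G_1\|\le2^{(D+1)/2}\|G\|$. The difference $G_1-G$ solves the homogeneous system, and

$$\|G_1-G\|\le(1+2^{(D+1)/2})\sqrt{D+1}\;2^B\le2^{B+2D+2}.$$

Lemma 4 yields $G_1=G$. Hence the polynomial $F_\tau(zY,Y)$ can be computed in polynomial time for every permutation $\tau$.

*Second step: counting linear extensions.* Choose a prime $k\ge d+3$, polynomial in $n$, such that $\max(z,1/z)^k>n!$. Let $\zeta$ be a primitive $k$th root of unity. Exact arithmetic in $\mathbb Q(\zeta)$ has polynomial cost.

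Substituting $Y=\zeta/z$ gives $F_\tau(\zeta,\zeta/z)$ for every $\tau$. By Lemma 5 we also obtain $F_\tau(\zeta,z/\zeta)$ for every $\tau$. Take $\tau=\sigma^{[k]}$. Since $[k]_\zeta=0$, Lemma 2 becomes the equality

$$F_{\sigma^{[k]}}(\zeta,z/\zeta)=([k-1]_\zeta!)^{n+1}\,([k]_{z/\zeta})^n\,F_\sigma(\zeta^2z^{k-1},z^k).$$

The prefactor is nonzero because $z^k\ne1$. Writing $F_\sigma(a,b)=\sum N_{rs}a^rb^s$, we therefore know

$$\sum_{r=0}^d\zeta^{2r}z^{(k-1)r}\sum_sN_{rs}z^{ks}.$$

The numbers $\zeta^{2r}$ with $0\le r\le k-2$ form a basis of $\mathbb Q(\zeta)$. Reading one coordinate, as is done for $q$-permanents in [12], gives $\sum_sN_{0s}z^{ks}$.

The $N_{0s}$ are nonnegative integers with sum at most $n!$, and consecutive weights $z^{ks}$ differ by a factor larger than $n!$. So the $N_{0s}$ are recovered by taking successive integer parts, starting from the largest weight. Finally, $\sum_sN_{0s}$ counts the $t$ such that $t_i>t_j$ whenever $i<j$ and $\sigma_i<\sigma_j$. After reversing $t$, this is the number of linear extensions in (R1). □

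*Proof of Proposition 3.* Call $t$ admissible if all the sets $\{i:t_i\le j\}$ are $L$-admissible. Then $\hat Z$ is the sum of $\omega(t)$ over admissible $t$. Lemma 6 and the choice of $L$ give $(1-\delta)Z_\sigma\le\hat Z\le Z_\sigma$.

Run the recursion by increasing size, storing only the admissible sets that are reached. By Lemma 7 there are at most $e^{12\sqrt L}$ sets of each size, and each is described by a window of at most $2L$ bits. Such a set has $O(L)$ candidate successors. For each candidate, testing admissibility, computing $\varphi$ and locating it in a binary trie cost $O(L)$ operations. This proves the bound on the cost.

To draw $t$, start from the full set. Repeatedly remove $j$ from the current set $S$ with probability $V(S\setminus\{j\})\varphi(S\setminus\{j\},j)/V(S)$, and put $t_j=|S|$. The product of these probabilities telescopes to $\omega(t)/\hat Z$ for admissible $t$. This is the posterior law conditioned on an event of probability at least $1-\delta$. □

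## C. Lemmas

The first lemma uses interpolation on the size of a gadget, a method going back to Valiant [19].

**Lemma 1.** *Let $\pi\in(0,1)$ be rational, with $\pi$ and $\rho$ multiplicatively independent. For $\sigma\in\mathscr P_n$, the number $F_\sigma(\pi,\rho)$ can be computed in polynomial time from $(n+1)^2$ values $Z_\tau$.*

*Proof.* For $N\ge1$ consider

$$\tau_N=(c_1,g_1,\dots,c_n,g_n,h_1,\dots,h_N),\qquad g_i=i,\quad h_j=n+j,\quad c_i=n+N+\sigma_i.$$

Call the $c_i$ and $g_i$ *base objects*. A presentation order is specified by three independent choices:

- the order $\eta$ of the base objects;
- the numbers $0\le l_1\le\dots\le l_N\le2n$ of base objects presented before the first, ..., $N$th presented object of type $h$;
- for each $j$, the rank $r_j\in\{1,\dots,j\}$ of the $j$th presented $h$ among the first $j$ presented.

Put $W_l=\pi^r\rho^s$ if the first $l$ objects of $\eta$ consist of $r$ objects $g$ and $s$ objects $c$. The $W_l$ are strictly decreasing.

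The $j$th presented $h$ passes all base objects present. It contributes $W_{l_j}\pi^{r_j}$ if $r_j<j$, and $W_{l_j}\pi^{j-1}$ if $r_j=j$. Summing over $r_j$ gives $W_{l_j}f_j$, where

$$f_j=\sum_{r=1}^{j-1}\pi^r+\pi^{j-1}=\frac\pi\rho+\Big(1-\frac\pi\rho\Big)\pi^{j-1}>0.$$

A base object never passes an $h$. If it stops in front of one, the weight does not depend on which one. Hence the product of the contributions of the base objects is a function $\Omega(\eta,l_1)$, independent of $N$.

The sum of $W_{l_2}\cdots W_{l_N}$ over $l_2,\dots,l_N$ is the coefficient of $X^{N-1}$ in $\prod_{l\ge l_1}(1-W_lX)^{-1}$. Partial fractions give

$$\frac{Z_{\tau_N}}{f_1\cdots f_N}=\sum_{\eta,\,l_1}\Omega(\eta,l_1)W_{l_1}\sum_{l\ge l_1}W_l^{N-1}\prod_{l'\ge l_1,\ l'\ne l}\Big(1-\frac{W_{l'}}{W_l}\Big)^{-1}=\sum_{r,s=0}^nC_{rs}(\pi^r\rho^s)^{N-1},\tag{C.1}$$

with $C_{rs}$ independent of $N$. The numbers $\pi^r\rho^s$ are distinct. So the values for $N=1,\dots,(n+1)^2$ determine all $C_{rs}$ through a Vandermonde system.

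A term contributes to $C_{n0}$ only if $\eta$ presents all the $g_i$ first and $l_1\le l=n$. In that case $c_i$ passes $g_1,\dots,g_{i-1}$ and stops in front of $g_i$. The $c_i$ are then compared with each other only through passing pairs. Summed over their orders, they contribute $\pi^{n(n-1)/2}\rho^nF_\sigma(\pi,\rho)$. The indices $l'>n$ contribute $\prod_{s=1}^n(1-\rho^s)^{-1}$.

What remains is the coefficient of $(\pi^n)^{N-1}$ in the analogue of (C.1) for the sequence without the $c_i$. That sequence is increasing, so its sum $Z$ equals $f_1\cdots f_{N+n}$. The required coefficient is thus the one in $f_{N+1}\cdots f_{N+n}$, namely $(1-\pi/\rho)^n\pi^{n(n+1)/2}$. Altogether,

$$C_{n0}=\frac{(\rho-\pi)^n\,\pi^{n^2}}{\prod_{s=1}^n(1-\rho^s)}\,F_\sigma(\pi,\rho).$$

The prefactor is nonzero since $\pi\ne\rho$. □

The next proof begins by forcing $k-1$ objects into each gap through a modular cancellation. This device comes from Brightwell and Winkler [6] and is also used in [9].

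**Lemma 2.** *For every prime $k$ and $\sigma\in\mathscr P_n$, the following congruence holds in the polynomial ring $\mathbb Z[a,b]$:*

$$F_{\sigma^{[k]}}(a,b)\equiv([k-1]_a!)^{n+1}\,([k]_b)^n\,F_\sigma(ab^{k-1},b^k)\pmod{[k]_a}.$$

*Proof.* The polynomial $[k]_a$ is monic, and its roots are the primitive $k$th roots of unity, all simple. It therefore suffices to prove equality when $a$ is such a root and $b\ne0$ is a complex number.

Fix the relative arrival order $t\in\mathscr P_n$ of the original entries. Their mutual passing pairs give the term of $F_\sigma(a,b)$ indexed by $t$. We must show that the remaining factors, summed over all ways of presenting the new entries, equal

$$([k-1]_a!)^{n+1}\,([k]_b)^n\,b^{(k-1)|\mathscr I(t)|}.\tag{C.2}$$

Say that a new entry lies in gap $l\in\{0,\dots,n\}$ if exactly $l$ original entries are presented before it. Put $e_v(l)=\#\{i\le v:t_i\le l\}$. For an entry of $H_v$ in gap $l$, its passing pairs with original entries have total weight

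$$W_{v,l}=a^{e_v(l)}\,b^{\#\{i>v:\ t_i>l\}}=b^{n-l}\,b^{-v}(ab)^{e_v(l)}.$$

Every passing pair of two new entries has weight $a$. Summing over the orders inside a gap with $j$ new entries gives $[j]_a!$, which vanishes for $j\ge k$. There are $(n+1)(k-1)$ new entries and $n+1$ gaps. So only assignments with exactly $k-1$ entries in each gap survive, and their inner orders give the factor $([k-1]_a!)^{n+1}$.

To sum over these assignments, consider the algebra generated by $Y_0,\dots,Y_n$ with the relations $Y_l^k=0$ and $Y_lY_{l'}=aY_{l'}Y_l$ for $l<l'$. The monomials $Y_n^{j_n}\cdots Y_0^{j_0}$ with all $j_l<k$ form a basis. Reordering a word produces one factor $a$ for each pair of letters whose indices increase. Hence the sum over assignments is the coefficient of $Y_n^{k-1}\cdots Y_0^{k-1}$ in

$$\Lambda_0^{k-1}\Lambda_1^{k-1}\cdots\Lambda_n^{k-1},\qquad\Lambda_v=\sum_lW_{v,l}Y_l.$$

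For an interval $J$, put $X_J=\sum_{l\in J}b^{n-l}Y_l$. Then $X_JX_{J'}=aX_{J'}X_J$ when $J$ lies below $J'$, and $X_J^k=0$ by (R4). The level sets of $e_v$ are nonempty intervals $J_0<\dots<J_v$, and

$$\Lambda_v=b^{-v}\sum_{e=0}^v(ab)^eX_{J_e}.$$

Let $\epsilon_v=\#\{i<v:t_i<t_v\}$. We prove by induction on $v$ that, with the intervals of stage $v$,

$$\Lambda_0^{k-1}\cdots\Lambda_v^{k-1}=\Big(\prod_{i=1}^v[k]_b\,b^{(k-1)(\epsilon_i-i)}\Big)X_{J_v}^{k-1}\cdots X_{J_0}^{k-1}.\tag{C.3}$$

This is clear for $v=0$. Now let $J_0,\dots,J_{v-1}$ be the intervals of stage $v-1$, and put $e=\epsilon_v$. At stage $v$ the interval $J_e$ splits into its parts $l<t_v$ and $l\ge t_v$. Write accordingly $X_{J_e}=X_-+X_+$.

Multiply (C.3) for $v-1$ on the right by $\Lambda_v^{k-1}$, and expand this last power. For $e'\ne e$, the element $X_{J_{e'}}$ commutes up to a scalar with all the factors involved, and it already occurs to the power $k-1$. Every term containing it once more is therefore zero. We may thus replace $\Lambda_v$ by $b^{-v}(ab)^e(X_-+abX_+)$.

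Moving $(X_-+abX_+)^{k-1}$ to the left across $X_{J_{e-1}}^{k-1}\cdots X_{J_0}^{k-1}$ produces the factor $a^{e(k-1)^2}=a^e$. Next, by (R4) and $X_-^k=X_+^k=0$,

$$\begin{aligned}(X_-+X_+)^{k-1}(X_-+abX_+)^{k-1}&=\sum_{j=0}^{k-1}\binom{k-1}j_a^2(ab)^j\,X_+^{k-1-j}X_-^jX_+^jX_-^{k-1-j}\\&=\sum_{j=0}^{k-1}a^{-j(j+1)}(ab)^ja^{j^2}\,X_+^{k-1}X_-^{k-1}\\&=[k]_b\,X_+^{k-1}X_-^{k-1}.\end{aligned}$$

The scalar gained at stage $v$ is $b^{-v(k-1)}(ab)^{e(k-1)}a^e[k]_b=b^{(k-1)(e-v)}[k]_b$. This proves (C.3).

For $v=n$ the intervals are singletons. Returning from the $X_{\{l\}}$ to the $Y_l$ multiplies the coefficient by $b^{(k-1)n(n+1)/2}$. Since $\sum_i\epsilon_i=|\mathscr I(t)|$, we obtain (C.2). □

In Lemmas 3 and 4, $a$ and $b$ are fixed multiplicatively independent positive rationals.

**Lemma 3.** *For a prime $k>Q$, the integer $M_k$ is coprime to $Q$, and $[j]_a$ is invertible modulo $M_k$ for $1\le j<k$.*

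*Proof.* Let $\ell$ be a prime factor of $M_k$. It divides neither $u$ nor $v$, since they are coprime, and $a^k\equiv1\pmod\ell$. If $a\equiv1\pmod\ell$, then $M_k\equiv kv^{k-1}$, so $\ell=k$ divides $u-v$. This contradicts $0<|u-v|<Q<k$. Thus $a$ has order $k$ modulo $\ell$. It follows that $\ell>k>Q$, and that $[j]_a\not\equiv0\pmod\ell$ for $1\le j<k$. □

The next lemma is inspired by the results of Bugeaud, Corvaja and Zannier on divisibility between power sums [7, 8], which rest on the subspace theorem. We need an effective polynomial bound. We obtain it by using many exponents at once in an interpolation determinant, in the manner of [4].

**Lemma 4.** *There is an integer $c\ge Q$, depending only on $a$ and $b$, with the following property. Let $D,B\ge1$ be integers and $P=c(D^4+B)$. Let $G\in\mathbb Z[Y]$ have degree at most $D$ and coefficients bounded in absolute value by $2^B$. If $G(b^k)\equiv0\pmod{M_k}$ for all primes $k\in(P,2P]$, then $G=0$.*

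*Proof.* Suppose $G\ne0$. Put

$$q=\lceil\log_2Q\rceil,\qquad U=16qD,\qquad T=U^2,\qquad\Gamma=(D+1)2^B.$$

Cut $(P,2P]$ into $16qU$ intervals of equal length. We have $16qUT=O(D^3)$. So, by (R3), one of these intervals contains $T$ primes when $c$ is large enough. Fix $T$ such primes, with minimum $k_0$ and maximum $k_1$. Then $k_1-k_0\le k_0/(16qU)$.

Consider the $T-D$ polynomials

$$(X-1)X^iY^j\quad(0\le i<U-1,\ 0\le j<U),\qquad Y^jG(Y)\quad(0\le j<U-D).$$

They are linearly independent, as is seen by first setting $X=1$. They involve only the $T$ monomials $X^iY^j$ with $0\le i,j<U$. In each of them the absolute values of the coefficients sum to at most $\Gamma$. For each chosen prime $k$, they all vanish modulo $M_k$ at $(a^k,b^k)$, since $a^k\equiv1$.

Form the $(T-D)\times T$ matrix of their values at these points. By multiplicative independence, the set $\Xi=\{a^ib^j:0\le i,j<U\}$ has $T$ elements. By Descartes' rule the rows are therefore independent. Let $\Delta$ be a nonzero minor of order $T-D$. In $\mathbb Z[1/Q]$ it is divisible by the product of the $M_k$ attached to its columns.

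Expand $\Delta$ by multilinearity in the rows. Choices of the same monomial in two rows give zero. Hence $\Delta$ is an integer combination of products

$$\prod_{\xi\in\Xi'}\xi^{k(\xi)},\qquad\Xi'\subset\Xi,\quad|\Xi'|=T-D,\quad k_0\le k(\xi)\le k_1,$$

and the absolute values of the coefficients sum to at most $T!\,\Gamma^T$.

Divide by $\prod_{\xi\in\Xi}\xi^{k_0}$, which is a unit of $\mathbb Z[1/Q]$. Each product becomes $a^rb^s$ with

$$|r|,|s|\le E:=U\big(Dk_0+T(k_1-k_0)\big)\le\frac{Tk_0}{8q}.$$

For such exponents, $Q^Ea^rb^s$ is a positive integer not exceeding $Q^{2E}\le2^{Tk_0/4}$. Thus $Q^E\Delta\prod_{\xi\in\Xi}\xi^{-k_0}$ is a nonzero integer of absolute value at most $(T\Gamma)^T2^{Tk_0/4}$.

By Lemma 3, this integer is divisible in $\mathbb Z$ by the product of $T-D$ numbers $M_k$, each at least $2^{k_0-1}$. Since $T-D\ge T/2$, taking logarithms gives

$$\frac{k_0-1}2\le\log_2(T\Gamma)+\frac{k_0}4.$$

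Hence $k_0\le2+4\log_2(T\Gamma)=O(B+\ln D)$. This contradicts $k_0>P$ when $c$ is large enough. □

**Lemma 5.** *For every permutation $\tau$ and $b\ne0$, we have $F_{\tau^{-1}}(a,1/b)=b^{-\operatorname{inv}\tau}F_\tau(a,b)$.*

*Proof.* Match position $i$ of $\tau$ with position $\tau_i$ of $\tau^{-1}$, and give both the arrival time $t_i$. A pair $i<j$ with $\tau_i<\tau_j$ contributes $a^{\mathbf 1\{t_i<t_j\}}$ to both sums. A pair $i<j$ with $\tau_i>\tau_j$ contributes $b^{\mathbf 1\{t_i<t_j\}}$ to $F_\tau(a,b)$, and $b^{-\mathbf 1\{t_j<t_i\}}=b^{\mathbf 1\{t_i<t_j\}-1}$ to $F_{\tau^{-1}}(a,1/b)$. □

The next proof compares weights through a many-to-one map, as is done for pair weights in [10].

**Lemma 6.** *Let $L\ge2$ be an integer. Under the law $\omega(t)/Z_\sigma$, the probability that some set $\{i:t_i\le j\}$ is not $L$-admissible is at most $m^2\exp(4/\gamma-\gamma L/4)$.*

*Proof.* Fix $1\le c<m$. Call the indices $i\le c$ *left* and the others *right*. Let $j_c$ be the first right index presented, and put

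$$N_c(t)=\#\{(i,j):i\le c<j,\ j\ne j_c,\ t_i<t_j\}.$$

Let $t^*$ present all right indices first and then all left indices, keeping the order of $t$ within each side.

We claim that $\mathscr C(t^*)\subset\mathscr C(t)$. The compared pairs within one side are the same for both orders. Any other pair of $\mathscr C(t^*)$ has the form $(i,c+1)$, where no left index above $i$ is presented before $i$. For $t$, this pair is a passing pair if $t_i<t_{c+1}$, and it is the stopping pair of $i$ otherwise. This proves the claim.

Let $r_0$ be the number of left indices presented before $j_c$. Then $t$ has $N_c(t)+r_0$ more passing pairs than $t^*$. It has at most $r_0$ fewer stopping pairs, because every left index presented after $j_c$ has one. Therefore

$$\omega(t)\le\theta^{N_c(t)}\,\omega(t^*).$$

Given $t^*$, the order $t$ is determined by $t_{j_c}$ and by the interleaving of the left indices with the right indices other than $j_c$. This interleaving is encoded by an integer partition of $N_c(t)$. With $\operatorname{part}(n)$ denoting the number of partitions of $n$,

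$$\Pr(N_c\ge L/2)\le m\sum_{n\ge L/2}\operatorname{part}(n)\,\theta^n\le m\,\theta^{L/4}\prod_{i\ge1}(1-\theta^{i/2})^{-1}\le m\,e^{4/\gamma-\gamma L/4}.$$

The last step holds because the logarithm of the product is $\sum_{j\ge1}[j(e^{j\gamma/2}-1)]^{-1}\le\frac2\gamma\sum_{j\ge1}j^{-2}$.

Now suppose that $S=\{i:t_i\le j\}$ violates admissibility at $c$. Then $S$ contains $r$ left indices and misses $s$ right indices, with $rs>L$.

- If $s\ge2$, then $N_c\ge r(s-1)\ge L/2$.
- If $s=1$ and $j_c\in S$, then $N_c\ge r>L$.
- If $s=1$ and $j_c\notin S$, then $c=m-1$, $m\notin S$ and $r>L$. The later of the indices $m-1$ and $m$ is presented after all of $S$. Hence $N_{m-2}\ge r-1\ge L$.

A union bound over $c$ concludes the proof. □

**Lemma 7.** *There are at most $e^{12\sqrt L}$ $L$-admissible sets of a given size $j$. Each of them contains all indices above $m-j+L$ and no index at most $m-j-L$.*

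*Proof.* Let $\lambda_i$ be the number of indices outside $S$ that exceed the $i$th smallest element of $S$. This element equals $m-j+i-\lambda_i$, so the partition $\lambda$ determines $S$. Admissibility means that $i\lambda_i\le L$ for all $i$. In particular $\lambda_1\le L$, and $\lambda_i=0$ for $i>L$, which gives the second assertion.

Every cell $(i,i')$ of the diagram of $\lambda$ satisfies $ii'\le L$. So $\lambda$ is determined by its first $d=\lfloor\sqrt L\rfloor$ rows and its first $d$ columns. Encode the rows by $n_i=\lambda_i-\lambda_{i+1}$ for $i<d$ and $n_d=\lambda_d$. Then

$$\sum_{i\le d}i^2n_i=\sum_{i\le d}(2i-1)\lambda_i\le2Ld.$$

The number of nonnegative integer vectors satisfying this inequality is at most

$$e^{2d}\prod_{i\le d}\big(1-e^{-i^2/L}\big)^{-1}\le e^{2d}\prod_{i\ge1}\Big(1+\frac L{i^2}\Big)\le\exp\Big(2\sqrt L+\int_0^\infty\ln\Big(1+\frac L{u^2}\Big)du\Big)\le e^{6\sqrt L}.$$

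The same bound holds for the columns. □
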